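\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,mathrsfs,amsthm,cite}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\vspan}{span}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof of stability for power-limiting droop control with dc power flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the projected networked dynamics that model grid-forming power-limiting droop control. Iraniparast and Gro\ss{} showed that these dynamics are globally asymptotically stable with respect to the KKT points of a constrained flow problem, and that all frequencies converge to a common value. Their setting is a connected network with dc power flow, constant loads whose sum lies strictly between the total power limits, and setpoints strictly within the limits. Their proof passes through two changes of coordinates to a convergence theorem for primal-dual dynamics, which in turn rests on an invariance principle for discontinuous systems. We give a short direct proof. It uses a single dissipation inequality to compare a solution first with a synchronous motion and then with its own time shift. The proof needs (i) no change of coordinates, (ii) no invariance principle, and (iii) no assumption on the setpoints. Under the original assumptions, the same estimates also yield semi-global exponential stability.
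\end{abstract}

\begin{IEEEkeywords}
Droop control, power limits, projected dynamical systems, synchronization
\end{IEEEkeywords}

\section{Introduction}
Grid-forming converters with droop control synchronize and share load using only their own power measurements~\cite{CDA1993}. The sources behind these converters can supply only a limited range of power. Power-limiting droop control addresses this with a one-sided proportional-integral controller for each limit~\cite{DLK2019}. Because the integrators are clamped at zero, the closed loop has a discontinuous right-hand side.

Iraniparast and Gro\ss{}~\cite[Thm.~1]{IG2024} proved global asymptotic stability and frequency synchronization for this system on any connected network with dc power flow and strictly feasible constant loads and setpoints. They rewrite the dynamics and an associated constrained flow problem in edge coordinates, relate the two sets of Karush-Kuhn-Tucker (KKT) points, and remove the cycle space of the graph by a second change of coordinates. They then apply the convergence theorem for primal-dual dynamics of Cherukuri, Mallada, and Cort\'es~\cite[Thm.~4.5]{CMC2016} and transfer the conclusion back. That theorem carries the analytical difficulty. Its proof uses continuous dependence on initial conditions, invariance of limit sets, and an invariance principle for Carath\'eodory solutions. Other treatments of projected primal-dual dynamics use maximal monotone mappings~\cite{G2017} or an invariance principle for projected systems~\cite{HOBD2020}. The follow-up work~\cite{IG2026} obtains a convergence rate, again in edge coordinates, for a different controller that has no discontinuity. We are not aware of another proof of~\cite[Thm.~1]{IG2024}.

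Our contribution is a proof that replaces both the reduction and the theorem it reduces to. A short computation shows that the distance between any two solutions, weighted by the graph Laplacian, is dissipated. We apply this to a solution and a synchronous motion, and then to a solution and its time shift. The two comparisons show that a residual of the KKT conditions is integrable in time. Up to a common shift of the angles, the solution therefore clusters at a KKT point. It converges because its distance to that point cannot increase. The only result on dynamical systems that we quote is the existence of solutions. In particular, we use neither an invariance principle nor Barbalat's lemma, and we do not distinguish cases by topology or by active constraints.

The individual devices are classical. The squared distance as a Lyapunov function for primal-dual dynamics goes back to~\cite{AHU1958}, and its version for pairs of solutions appears in~\cite{G2017} and~\cite[Sec.~4]{HOBD2020}. Our weighted distance is the Euclidean distance in the edge coordinates of~\cite{IG2024}. Comparison with a time shift is standard for contraction semigroups~\cite{B1973}. The passage from a cluster point to convergence is the Fej\'er--Opial argument~\cite{O1967}, which is also used in~\cite{CMC2016,S2026}. Related integral estimates for equality constraints appear in~\cite{N2023}. What we add is the observation that, for these dynamics, the time shift supplies the stationarity condition for which the invariance principle was needed.

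The proof does not use the assumption on the setpoints. With that assumption, a separate argument turns the same estimates into a semi-global exponential bound. This gives an explicit form of the comparison function estimate in~\cite[Cond.~1]{IG2024}. It also gives a rate for the original discontinuous controller, which was not available in~\cite[Rem.~1]{IG2024}.

Sec.~\ref{sec:model} sets up the model and states the results, and Sec.~\ref{sec:stab} proves them. Sec.~\ref{sec:app} translates them to multi-converter power systems, and Sec.~\ref{sec:concl} concludes.

\subsection*{Notation}
We write $(x,y)$ for stacked column vectors and $\one_n$ for the vector of $n$ ones. Vector inequalities and $[y]_+\coloneqq\max\{y,0\}$ are understood componentwise. The Euclidean norm is $\norm{y}$, and $\norm{y}_Q^2\coloneqq y^\T Qy$ for a positive semidefinite matrix $Q$. The distance to a set $\mc C$ is $\norm{y}_{\mc C}\coloneqq\inf_{z\in\mc C}\norm{y-z}$.

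\section{Network model and control}\label{sec:model}
This section recalls the setting of~\cite{IG2024} in vector form.

\subsection{Network model}
Let $L$ be the Laplacian of a connected undirected graph $\mc G$ with nodes $\mc N=\{1,\dots,n\}$ and positive edge weights. Thus $L$ is symmetric and positive semidefinite, and $\ker L=\vspan(\one_n)$. The angles $\theta\in\R^n$ and the constant loads $P_L\in\R^n$ determine the injections
\begin{align}\label{eq:pf}
P\coloneqq L\theta+P_L.
\end{align}
The nodes have setpoints $P^\star\in\R^n$, limits $P_\ell,P_u\in\R^n$, and gains $m_i,k_{P,i},k_{I,i}>0$. We let $M\coloneqq\diag\{m_i\}$, $K_P\coloneqq\diag\{k_{P,i}\}$, and $K_I\coloneqq\diag\{\sqrt{k_{I,i}}\}$.

\subsection{Objective and preliminary results}
The constrained flow problem is
\begin{align}\label{eq:cfp}
\min_\theta\ \tfrac12\norm{P-P^\star}_M^2\quad\text{s.t.}\quad g(P)\le0,
\end{align}
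where the affine map $g$ and its Jacobian $G$ are
\begin{align*}
g(P)\coloneqq\begin{bmatrix}K_I(P_\ell-P)\\K_I(P-P_u)\end{bmatrix},\qquad
G\coloneqq\begin{bmatrix}-K_I\\K_I\end{bmatrix}.
\end{align*}
Two assumptions are made in~\cite{IG2024}.

\begin{assumption}[\textbf{Feasible limits and loads}]\label{as:load}
It holds that $P_\ell<P_u$ and $\one_n^\T P_\ell<\one_n^\T P_L<\one_n^\T P_u$.
\end{assumption}

\begin{assumption}[\textbf{Feasible setpoints}]\label{as:set}
It holds that $P_\ell<P^\star<P_u$.
\end{assumption}

With multipliers $\lambda=(\lambda_\ell,\lambda_u)$, the state is $x=(\theta,\lambda)\in\mc D\coloneqq\R^n\times\R^{2n}_{\ge0}$. A bar, hat, or prime on $x$ carries over to all quantities computed from $x$, e.g., $\bar P=L\bar\theta+P_L$.

\begin{definition}[\textbf{KKT points}]\label{def:kkt}
The set $\mc S_\theta$ consists of all $x\in\mc D$ such that $g(P)\le0$, $\lambda^\T g(P)=0$, and $M(P-P^\star)+G^\T\lambda\in\vspan(\one_n)$.
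\end{definition}

A KKT point is obtained by the usual water-filling construction (cf.~\cite[Ch.~5]{BV2004}). Let $\sat_i$ denote the projection of $\R$ onto $[P_{\ell,i},P_{u,i}]$.

\begin{proposition}[\textbf{Existence of KKT points}]\label{prop:kkt}
Under Assumption~\ref{as:load}, the set $\mc S_\theta$ is not empty.
\end{proposition}
\begin{proof}
By the intermediate value theorem, some $w\in\R$ solves
\begin{align}\label{eq:balance}
\sum\nolimits_{i\in\mc N}\sat_i(P_i^\star-w/m_i)=\one_n^\T P_L.
\end{align}
Let $q\coloneqq P^\star-wM^{-1}\one_n$ and $\bar P_i\coloneqq\sat_i(q_i)$. Since $\bar P-P_L\perp\one_n$, there is a $\bar\theta$ with $\bar P=L\bar\theta+P_L$. Define $\bar\lambda\ge0$ by $K_I\bar\lambda_\ell=M[P_\ell-q]_+$ and $K_I\bar\lambda_u=M[q-P_u]_+$. Then $g(\bar P)\le0$, $\bar\lambda^\T g(\bar P)=0$, and $G^\T\bar\lambda=M(q-\bar P)$, so that $M(\bar P-P^\star)+G^\T\bar\lambda=-w\one_n$.
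\end{proof}

\subsection{Networked dynamics}
We collect the proportional terms of the controller in
\begin{align*}
h(P)\coloneqq M(P-P^\star)+K_P[P-P_u]_+-K_P[P_\ell-P]_+.
\end{align*}
The map $h$ is Lipschitz. The $i$-th component of $h(P)-MP$ is a non-decreasing function of $P_i$ alone, and hence
\begin{align}\label{eq:mono}
(P-P')^\T\big(h(P)-h(P')\big)\ge\norm{P-P'}_M^2.
\end{align}
The networked dynamics~\cite[Eq.~(6)]{IG2024} read
\begin{subequations}\label{eq:dyn}
\begin{align}
\dot\theta&=\omega\coloneqq-h(P)-G^\T\lambda,\label{eq:dyn:theta}\\
\dot\lambda&=g(P)+\nu,\label{eq:dyn:lambda}
\end{align}
\end{subequations}
where $\nu_j\coloneqq0$ if $\lambda_j>0$ and $\nu_j\coloneqq[-g_j(P)]_+$ if $\lambda_j=0$. That is, $\dot\lambda$ is the projection of $g(P)$ onto the tangent cone of $\R^{2n}_{\ge0}$ at $\lambda$. By construction,
\begin{align}\label{eq:compl}
\nu\ge0,\qquad\lambda^\T\nu=0.
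\end{align}
Because $h(P)=M(P-P^\star)$ whenever $g(P)\le0$, a point $x\in\mc D$ belongs to $\mc S_\theta$ if and only if
\begin{align}\label{eq:kkt}
g(P)\le0,\qquad\lambda^\T g(P)=0,\qquad L\omega=0.
\end{align}

A (Carath\'eodory) \emph{solution} is a locally absolutely continuous map $x:\R_{\ge0}\to\mc D$ that satisfies~\eqref{eq:dyn} almost everywhere. The projected dynamical system of a Lipschitz vector field on a closed convex polyhedron has a unique solution on $\R_{\ge0}$ from each point of the polyhedron (\cite[Thm.~2.5]{NZ1996}, see also~\cite[Prop.~2.2]{CMC2016}). This applies to~\eqref{eq:dyn} on $\mc D$.

\subsection{Main results}
We use the stability notion of~\cite[Def.~6]{IG2024}.

\begin{definition}[\textbf{Asymptotic stability with respect to a set}]\label{def:gas}
The dynamics~\eqref{eq:dyn} are globally asymptotically stable on $\mc D$ with respect to $\mc C\subseteq\mc D$ if (i) $\norm{x(t)}_{\mc C}\to0$ for every solution, and (ii) for each $\varepsilon>0$ there is a $\delta>0$ such that every solution with $\norm{x(0)}_{\mc C}<\delta$ satisfies $\norm{x(t)}_{\mc C}<\varepsilon$ for all $t\ge0$.
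\end{definition}

The main theorem is~\cite[Thm.~1]{IG2024} with Assumption~\ref{as:set} removed.

\begin{theorem}[\textbf{Global asymptotic stability}]\label{thm:gas}
Let Assumption~\ref{as:load} hold and let $\mc G$ be connected. Then~\eqref{eq:dyn} is globally asymptotically stable on $\mc D$ with respect to $\mc S_\theta$. Moreover, along every solution, $P(t)$ and $\lambda(t)$ converge, and there is an $\omega_s\in\R$ such that $\omega_i(t)\to\omega_s$ for all $i\in\mc N$.
\end{theorem}

In~\cite[Cond.~1]{IG2024}, stability is also expressed by a bound of class $\mathscr{KL}$, which is uniform in the initial condition. The next result provides such a bound. It plays no role in the proof of Theorem~\ref{thm:gas}.

\begin{theorem}[\textbf{Convergence rate}]\label{thm:rate}
Let Assumptions~\ref{as:load} and~\ref{as:set} hold and let $\mc G$ be connected. Then $\omega_s$ is the same for all solutions, and there are $C,\gamma>0$ such that every solution satisfies
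\begin{align}\label{eq:rate}
\norm{x(t)}_{\mc S_\theta}\le C\,d_0\exp\Big(-\frac{\gamma t}{1+d_0}\Big)
\end{align}
for all $t\ge0$, where $d_0\coloneqq\norm{x(0)}_{\mc S_\theta}$.
\end{theorem}

\section{Stability analysis}\label{sec:stab}

\subsection{Overview and proof strategy}
We need the three conditions in~\eqref{eq:kkt} to hold in the limit. Comparison with a synchronous motion gives Lyapunov stability and controls the first two. Comparison with a time shift controls the third, because $L\omega=\dot P$. Both comparisons are instances of Lemma~\ref{lem:diss} below.

\subsection{Dissipation in nodal coordinates}
We measure distances with the seminorm
\begin{align*}
|x|_L\coloneqq\big(\theta^\T L\theta+\norm{\lambda}^2\big)^{1/2}.
\end{align*}
The seminorms $|x|_L$, $\norm{(L\theta,\lambda)}$, and $\min_{c\in\R}\norm{(\theta-c\one_n,\lambda)}$ on $\R^{3n}$ have the same kernel and are therefore equivalent. In particular, $|x-x'|_L$ and $\norm{(P-P',\lambda-\lambda')}$ bound each other up to constant factors. Moreover, $\mc S_\theta$ is invariant under $\theta\mapsto\theta+c\one_n$, so there are constants $0<\underline\kappa\le1\le\overline\kappa$ with
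\begin{align}\label{eq:equiv}
\underline\kappa\norm{x}_{\mc S_\theta}\le|x-\bar x|_L\le\overline\kappa\norm{x-\bar x}
\end{align}
for all $x\in\mc D$ and $\bar x\in\mc S_\theta$.

\begin{lemma}[\textbf{Dissipation inequality}]\label{lem:diss}
Any two solutions $x$ and $x'$ of~\eqref{eq:dyn} satisfy, for almost all $t$,
\begin{align*}
\tfrac12\ddt|x-x'|_L^2\le-\norm{P-P'}_M^2-\lambda^\T\nu'.
\end{align*}
\end{lemma}
\begin{proof}
Let $\Delta$ denote the difference between the values at $x$ and at $x'$. Since $L\Delta\theta=\Delta P$, the left-hand side equals
\begin{align*}
&\Delta P^\T(-\Delta h-G^\T\Delta\lambda)+\Delta\lambda^\T(G\Delta P+\Delta\nu)\\
&\qquad=-\Delta P^\T\Delta h+\Delta\lambda^\T\Delta\nu.
\end{align*}
The first term is bounded by~\eqref{eq:mono}. By~\eqref{eq:compl}, the second equals $-\lambda^\T\nu'-\nu^\T\lambda'\le-\lambda^\T\nu'$.
\end{proof}

\subsection{Proof of the main theorem}
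\begin{proof}[Proof of Theorem~\ref{thm:gas}]
Let $x$ be a solution.

\emph{Step 1: Comparison with a synchronous motion.}
Take any $\bar x\in\mc S_\theta$, which is possible by Proposition~\ref{prop:kkt}, and let $s\coloneqq-g(\bar P)\ge0$. By~\eqref{eq:kkt}, $x'(t)\coloneqq(\bar\theta+t\bar\omega,\bar\lambda)$ is a solution with $P'=\bar P$, $\nu'=s$, and $|x-x'|_L=|x-\bar x|_L$. Lemma~\ref{lem:diss} shows that
\begin{align}\label{eq:fejer}
|x(t)-\bar x|_L\text{ is non-increasing for every }\bar x\in\mc S_\theta,
\end{align}
and that
\begin{align}\label{eq:int1}
\int_0^\infty\!\big(\norm{P-\bar P}_M^2+s^\T\lambda\big)\dt\le\tfrac12|x(0)-\bar x|_L^2.
\end{align}
By~\eqref{eq:equiv} and~\eqref{eq:fejer}, $\underline\kappa\norm{x(t)}_{\mc S_\theta}\le\overline\kappa\norm{x(0)-\bar x}$. Taking the infimum over $\bar x$ proves Definition~\ref{def:gas}(ii).

\emph{Step 2: Comparison with a time shift.}
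Let $t_0$ be any time at which $x$ is differentiable. For $\tau>0$, the shift $x'(t)\coloneqq x(t+\tau)$ is a solution. Since $\lambda^\T\nu'\ge0$, Lemma~\ref{lem:diss} gives
\begin{align*}
\int_{t_0}^\infty\!\norm{P(t+\tau)-P(t)}_M^2\dt\le\tfrac12|x(t_0+\tau)-x(t_0)|_L^2.
\end{align*}
Divide by $\tau^2$ and let $\tau\downarrow0$. Since $\dot P=L\omega$, Fatou's lemma yields
\begin{align}\label{eq:int2}
\int_{t_0}^\infty\!\norm{L\omega}_M^2\dt\le\tfrac12|\dot x(t_0)|_L^2.
\end{align}

\emph{Step 3: Convergence.}
Fix $\bar x\in\mc S_\theta$. The sum of the non-negative integrands in~\eqref{eq:int1} and~\eqref{eq:int2} is integrable on $[t_0,\infty)$. Hence there are times $t_k\to\infty$ with
\begin{align*}
P(t_k)\to\bar P,\qquad s^\T\lambda(t_k)\to0,\qquad L\omega(t_k)\to0.
\end{align*}
By~\eqref{eq:fejer}, $\lambda$ is bounded, so we may assume that $\lambda(t_k)\to\hat\lambda\ge0$. Let $\hat x\coloneqq(\bar\theta,\hat\lambda)$. Because $\omega$ is a continuous function of $(P,\lambda)$, the point $\hat x$ satisfies~\eqref{eq:kkt}, i.e., $\hat x\in\mc S_\theta$.

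Now $|x(t)-\hat x|_L$ tends to zero along $t_k$ and is non-increasing by~\eqref{eq:fejer}, so it tends to zero. By~\eqref{eq:equiv}, this proves Definition~\ref{def:gas}(i). It also gives $(P(t),\lambda(t))\to(\bar P,\hat\lambda)$, and therefore $\omega(t)\to\hat\omega\in\ker L=\vspan(\one_n)$.
\end{proof}

\subsection{Proof of the convergence rate}
In this subsection, $\bar x$ is the KKT point constructed from a solution $w$ of~\eqref{eq:balance} in Proposition~\ref{prop:kkt}. Thus $\bar\omega=w\one_n$, and we again let $s\coloneqq-g(\bar P)$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that does not depend on the state, the solution, or time. We first show that the quantities controlled by~\eqref{eq:int1} and~\eqref{eq:int2} bound the distance to $\bar x$.

\begin{lemma}[\textbf{Error bound}]\label{lem:err}
Under Assumptions~\ref{as:load} and~\ref{as:set}, all $x\in\mc D$ satisfy
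\begin{align*}
|x-\bar x|_L\lesssim\rho\coloneqq\norm{P-\bar P}_M+\norm{L\omega}_M+s^\T\lambda.
\end{align*}
\end{lemma}
\begin{proof}
Some node $r$ satisfies $P_{\ell,r}<\bar P_r<P_{u,r}$. Indeed, if $w\ge0$, then $\bar P<P_u$ by Assumption~\ref{as:set}, and $\bar P\ne P_\ell$ by Assumption~\ref{as:load}. The case $w\le0$ is symmetric.

Let $\tilde\lambda\coloneqq\lambda-\bar\lambda$ and $\tilde\omega\coloneqq\omega-w\one_n$. By~\eqref{eq:dyn:theta},
\begin{align}\label{eq:err1}
\norm{\tilde\omega+K_I(\tilde\lambda_u-\tilde\lambda_\ell)}=\norm{h(P)-h(\bar P)}\lesssim\rho.
\end{align}
Since $s_j>0$ forces $\bar\lambda_j=0$, we also have
\begin{align}\label{eq:err2}
|\tilde\lambda_j|=\lambda_j\le s^\T\lambda/s_j\lesssim\rho\qquad\text{if }s_j>0.
\end{align}
This covers both multipliers of node $r$, so~\eqref{eq:err1} gives $|\tilde\omega_r|\lesssim\rho$. The map $y\mapsto|y_r|+\norm{Ly}_M$ is a norm on $\R^n$ and $L\tilde\omega=L\omega$, so $\norm{\tilde\omega}\lesssim\rho$. Then~\eqref{eq:err1} gives $\norm{\tilde\lambda_u-\tilde\lambda_\ell}\lesssim\rho$. Because $P_\ell<P_u$, the bound~\eqref{eq:err2} covers at least one multiplier of each node. Hence $\norm{(P-\bar P,\tilde\lambda)}\lesssim\rho$.
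\end{proof}

It remains to pass from square integrability to exponential decay, as in Datko's theorem for linear semigroups~\cite{D1970}.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $e(t)\coloneqq|x(t)-\bar x|_L$. By~\eqref{eq:fejer}, $e(t)\le e_0\coloneqq e(0)$. We first choose $t_0$ in~\eqref{eq:int2}. Since $g(\bar P)\le0$, we have $[\dot\lambda_j]_+=[g_j(P)]_+\le|g_j(P)-g_j(\bar P)|\lesssim e_0$ almost everywhere. Hence
\begin{align*}
\int_0^1|\dot\lambda_j|\dt=2\int_0^1[\dot\lambda_j]_+\dt+\lambda_j(0)-\lambda_j(1)\lesssim e_0.
\end{align*}
In addition, $\norm{\omega}_L=\norm{\omega-\bar\omega}_L\lesssim e_0$. Thus $\int_0^1|\dot x|_L\dt\lesssim e_0$, and $x$ is differentiable at some $t_0\in(0,1)$ with $|\dot x(t_0)|_L\lesssim e_0$.

Next, $s^\T\lambda=s^\T(\lambda-\bar\lambda)\lesssim e_0$, so Lemma~\ref{lem:err} gives
\begin{align*}
e^2\lesssim\norm{P-\bar P}_M^2+\norm{L\omega}_M^2+e_0\,s^\T\lambda.
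\end{align*}
Integrate this over $[t_0,\infty)$ using~\eqref{eq:int1} and~\eqref{eq:int2}, and use $e\le e_0$ on $[0,t_0]$. As $e$ is non-increasing, we obtain
\begin{align}\label{eq:datko}
T\,e(T)^2\le\int_0^\infty e^2\dt\le c\,(1+e_0)\,e_0^2
\end{align}
for all $T\ge0$, where $c>0$ does not depend on the solution. Let $T\coloneqq4c(1+e_0)$. Applying~\eqref{eq:datko} to the solutions that start at $x(kT)$, $k=0,1,\dots$, and using $e(kT)\le e_0$ gives $e((k+1)T)\le e(kT)/2$. Therefore
\begin{align}\label{eq:halving}
e(t)\le2^{1-t/T}e_0.
\end{align}
In particular, $P(t)\to\bar P$ and $\omega(t)\to w\one_n$ along every solution.

Along the synchronous motion through any $x'\in\mc S_\theta$, the function $e$ is constant, so~\eqref{eq:halving} forces $|x'-\bar x|_L=0$. For an arbitrary solution, it follows that $e_0=|x(0)-x'|_L$ for all $x'\in\mc S_\theta$, and hence $e_0\le\overline\kappa d_0$ by~\eqref{eq:equiv}. Now~\eqref{eq:equiv} and~\eqref{eq:halving} give~\eqref{eq:rate} with $C=2\overline\kappa/\underline\kappa$ and $\gamma=(\ln2)/(4c\overline\kappa)$.
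\end{proof}

\begin{remark}[\textbf{No global exponential rate}]\label{rem:sharp}
The denominator $1+d_0$ in~\eqref{eq:rate} cannot be dropped. By~\eqref{eq:dyn:lambda}, $\one_{2n}^\T\dot\lambda\ge-a$ with $a\coloneqq\one_n^\T K_I(P_u-P_\ell)$. All KKT points have the multiplier $\bar\lambda$, so the solution from $(\bar\theta,\bar\lambda+R\one_{2n})$, $R>0$, has $d_0=R\sqrt{2n}$ and $\norm{x(t)}_{\mc S_\theta}\ge d_0-at/\sqrt{2n}$. The time needed to halve the distance thus grows at least linearly with $d_0$.
\end{remark}

\section{Application to multi-converter power systems}\label{sec:app}
In a lossless Kron-reduced network with the dc power flow~\eqref{eq:pf}, power-limiting droop control results in~\eqref{eq:dyn}; see~\cite[Sec.~IV]{IG2024}. Here $\omega_i$ is the frequency deviation of converter $i$, and $K_I\lambda_\ell$ and $K_I\lambda_u$ are the integrator states of the limiters. The proofs above also identify the steady state.

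\begin{corollary}[\textbf{Synchronous frequency and power sharing}]\label{cor:freq}
Let Assumptions~\ref{as:load} and~\ref{as:set} hold and let $\mc G$ be connected. Then $\omega_s$ is the unique solution of~\eqref{eq:balance}, and $P_i(t)\to\sat_i(P_i^\star-\omega_s/m_i)$ for all $i\in\mc N$.
\end{corollary}
\begin{proof}
For any solution $w$ of~\eqref{eq:balance}, the bound~\eqref{eq:halving} gives $\omega(t)\to w\one_n$ and $P_i(t)\to\sat_i(P_i^\star-w/m_i)$.
\end{proof}

In steady state, each converter therefore lies on its droop curve clipped at its limits. Solving~\eqref{eq:balance} for a given set of saturated converters gives the expressions for $\omega_s$ in~\cite[Thm.~3]{IG2024}.

\section{Conclusions and outlook}\label{sec:concl}
For a connected network with dc power flow and a strictly feasible constant load, stability and synchronization of power-limiting droop control follow from one dissipation inequality, applied to a synchronous motion and to a time shift. If the setpoints also lie strictly within the limits, the same two estimates give semi-global exponential stability without modifying the controller. We have not tracked how the constants in~\eqref{eq:rate} depend on the gains and the graph. Doing so would allow a comparison with the projection-free controller of~\cite{IG2026}. The cancellation in Lemma~\ref{lem:diss} uses the linearity of~\eqref{eq:pf}, so nonlinear power flow would require a further argument.

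\begin{thebibliography}{15}

\bibitem{CDA1993}
M.~C. Chandorkar, D.~M. Divan, and R.~Adapa, ``Control of parallel connected inverters in standalone ac supply systems,'' \emph{IEEE Trans. Ind. Appl.}, vol.~29, no.~1, pp.~136--143, 1993.

\bibitem{DLK2019}
W.~Du, R.~H. Lasseter, and A.~S. Khalsa, ``Survivability of autonomous microgrid during overload events,'' \emph{IEEE Trans. Smart Grid}, vol.~10, no.~4, pp.~3515--3524, 2019.

\bibitem{IG2024}
A.~Iraniparast and D.~Gro\ss, ``Networked dynamics with application to frequency stability of grid-forming power-limiting droop control,'' arXiv:2411.05763, 2024.

\bibitem{CMC2016}
A.~Cherukuri, E.~Mallada, and J.~Cort\'es, ``Asymptotic convergence of constrained primal-dual dynamics,'' \emph{Syst. Control Lett.}, vol.~87, pp.~10--15, 2016.

\bibitem{G2017}
R.~Goebel, ``Stability and robustness for saddle-point dynamics through monotone mappings,'' \emph{Syst. Control Lett.}, vol.~108, pp.~16--22, 2017.

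\bibitem{HOBD2020}
A.~Hauswirth, L.~Ortmann, S.~Bolognani, and F.~D\"orfler, ``Limit behavior and the role of augmentation in projected saddle flows for convex optimization,'' arXiv:2010.09496, 2020.

\bibitem{IG2026}
A.~Iraniparast and D.~Gro\ss, ``Stability and convergence of multi-converter systems using projection-free power-limiting droop control,'' arXiv:2602.16036, 2026.

\bibitem{AHU1958}
K.~J. Arrow, L.~Hurwicz, and H.~Uzawa, \emph{Studies in Linear and Non-Linear Programming}. Stanford University Press, 1958.

\bibitem{B1973}
H.~Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{O1967}
Z.~Opial, ``Weak convergence of the sequence of successive approximations for nonexpansive mappings,'' \emph{Bull. Amer. Math. Soc.}, vol.~73, pp.~591--597, 1967.

\bibitem{S2026}
H.~Saoud, ``Explicit criteria for finite-time identification in sparse primal--dual dynamics,'' arXiv:2610.24163, 2026.

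\bibitem{N2023}
S.~K. Niederl\"ander, ``On the Arrow-Hurwicz differential system for linearly constrained convex minimization,'' arXiv:2301.00177, 2023.

\bibitem{BV2004}
S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem{NZ1996}
A.~Nagurney and D.~Zhang, \emph{Projected Dynamical Systems and Variational Inequalities with Applications}. Kluwer, 1996.

\bibitem{D1970}
R.~Datko, ``Extending a theorem of A.~M. Liapunov to Hilbert space,'' \emph{J. Math. Anal. Appl.}, vol.~32, pp.~610--616, 1970.

\end{thebibliography}

\end{document}
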